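\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,xspace,thm-restate}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\ICFD}{\ensuremath{\mathsf{ICFD}}\xspace}
\newcommand{\EFO}{\ensuremath{\mathsf{EF1}}\xspace}
\newcommand{\EFX}{\ensuremath{\mathsf{EFX}}\xspace}
\newcommand{\mi}{\mathsf{mi}}
\newcommand{\vi}{\mathsf{vi}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\title{How Many Items Can Be Fairly Allocated in Connected Bundles?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Incomplete Connected Fair Division} (\ICFD), exactly $p$ vertices of a graph must be divided among $n$ agents in nonempty connected bundles. The \textit{guarantee} of a graph is the largest $q$ such that a fair allocation exists for all $n\le p\le q$ and all monotone valuations. We determine the guarantee of every connected graph up to an absolute constant factor, for both \EFO and \EFX. In both notions, the item removed from a bundle must leave it connected.

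For \EFO, the guarantee is governed by a separator parameter that we call \textit{matching integrity}, and it can be approximated within a constant factor by one minimum cut computation. For \EFX, it is within a factor of two of the \textit{vertex integrity}. In both cases, identical additive valuations are the worst case up to a constant factor. We also show that a connected graph with $m$ vertices and maximum degree $\Delta$ has \EFO guarantee at least $\lfloor m/(\Delta+1)\rfloor$, and that no fraction above $1/(\Delta-1)$ is possible. The bound previously available from a longest path can be logarithmic in $m$ on such graphs. Our existence proofs for \EFO use a fixed point theorem and do not give polynomial-time algorithms for finding the allocation.
\end{abstract}

\section{Introduction}
Indivisible goods can always be divided so that the outcome is envy-free up to one item (\EFO)~\cite{LMMS}. This fails when the goods are the vertices of a graph and every bundle has to be connected, as in the model of Bouveret et al.~\cite{Bouveret}. On a large star, for example, the agent who receives the center must receive almost everything. Gahlawat and Zehavi~\cite{GZ} proposed \textsc{Incomplete Connected Fair Division} (\ICFD), in which a prescribed number $p$ of vertices is allocated. One of their reasons was that leaving vertices out can restore fairness. They proved that deciding whether it does is W[1]-hard parameterized by $p$, both for \EFO and for envy-freeness up to any item (\EFX). They also asked whether the familiar gap between these two notions carries over to their setting.

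We study how many vertices can be allocated before fairness may become impossible. Let $G$ be a connected graph with $m$ vertices. For $\varphi\in\{\EFO,\EFX\}$, the \textit{guarantee} $g_\varphi(G)$ is the largest $q\le m$ with the following property: whenever $1\le n\le p\le q$, any $n$ agents with monotone valuations have a connected $\varphi$ allocation of exactly $p$ vertices. Igarashi's theorem for paths~\cite{Igarashi} shows that $g_{\EFO}(G)$ is at least the number of vertices on a longest path. We know of no better general bound in the literature. On a complete binary tree, this bound is $\mathcal{O}(\log m)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Fairness} & \textbf{Connected graphs} & \textbf{Trees of maximum degree $\Delta$} & \textbf{3-connected planar}\\ \hline
\EFO & $\Theta(\mi(G))$ [Theorem~\ref{th:main}] & $\ge\lfloor m/(\Delta+1)\rfloor$ & $\ge\lfloor m/4\rfloor$\\ \hline
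\EFX & $\Theta(\vi(G))$ [Theorem~\ref{th:efx}] & $\le 2\sqrt m$ & $\mathcal{O}(m^{2/3})$\\ \hline
\end{tabular}
\caption{The guarantee of a graph with $m$ vertices under monotone valuations.}
\label{tab:results}
\end{table}

\head{Our Contribution.}
We determine both guarantees up to constant factors; see Table~\ref{tab:results}. Let $X\subseteq V(G)$. A family of components of $G-X$ is \textit{matchable} if all its members, with at most one exception, can be assigned pairwise distinct neighbors in $X$. Define
\begin{align*}
\mi(G,X)&=|X|+\text{the largest total size of a matchable family of components of }G-X,\\
\vi(G,X)&=|X|+\text{the largest size of a component of }G-X.
\end{align*}
The minimum of $\vi(G,X)$ over all $X$ is the \textit{vertex integrity} $\vi(G)$~\cite{BES}. We call the minimum of $\mi(G,X)$ the \textit{matching integrity} $\mi(G)$. It is not hard to show that a set $X$ with small $\mi(G,X)$ can obstruct large \EFO allocations. Our main result is that, up to constant factors, there is no other obstruction.

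\begin{restatable}{theorem}{Main}\label{th:main}
Every connected graph $G$ satisfies $\lfloor\mi(G)/520\rfloor\le g_{\EFO}(G)\le\mi(G)$. Moreover, if $n\le p\le m$ and some $n$ agents with monotone valuations have no \EFO allocation of size $p$, then there is a set $X$ with $|X|<130n$ and $\mi(G,X)<520p$.
\end{restatable}

When the degrees are bounded, a shorter argument gives a nearly optimal constant. The fraction of the graph that is allocated does not tend to zero as the number of agents grows.

\begin{restatable}{theorem}{Degree}\label{th:degree}
Let $G$ have a spanning tree of maximum degree at most $\Delta$, where $\Delta\ge2$. Then any $n$ agents with monotone valuations have an \EFO allocation of size $p$ whenever $n\le p\le(m-n)/\Delta$. In particular, $g_{\EFO}(G)\ge\lfloor m/(\Delta+1)\rfloor$. For each $\Delta\ge3$, there are arbitrarily large trees of maximum degree $\Delta$ with $g_{\EFO}\le(1+o(1))\,m/(\Delta-1)$.
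\end{restatable}

Thus, on connected graphs of maximum degree $\Delta$, \EFO-\ICFD reduces to instances with fewer than $(\Delta+1)p$ vertices. As another example, every 3-connected planar graph has a spanning tree of maximum degree at most three~\cite{Barnette}. Its guarantee is therefore at least $\lfloor m/4\rfloor$, although its longest path may have only $\mathcal{O}(m^{\log_32})$ vertices~\cite{MM}.

Next, we show that \EFX is governed by the smaller of the two parameters.

\begin{restatable}{theorem}{Efx}\label{th:efx}
Every connected graph $G$ satisfies $\lceil\vi(G)/2\rceil\le g_{\EFX}(G)\le\vi(G)$.
\end{restatable}

Theorems~\ref{th:main} and~\ref{th:efx} give a quantitative answer to the question of Gahlawat and Zehavi, as far as existence is concerned: the ratio of the two guarantees is $\Theta(\mi(G)/\vi(G))$. A tree has vertex integrity at most $2\sqrt m$ (repeatedly cut at the root of a minimal rooted subtree with more than $\sqrt m$ vertices), and a planar graph has vertex integrity $\mathcal{O}(m^{2/3})$~\cite{LT}. This gives the remaining entries of Table~\ref{tab:results}. Our upper bounds use identical additive valuations, so all three theorems also hold if the guarantee is defined over additive valuations, as in the model of~\cite{GZ}.

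Finally, we show that the \EFO guarantee can be estimated efficiently.

\begin{restatable}{theorem}{Approx}\label{th:approx}
Given a connected graph $G$, a set $X$ with $\mi(G,X)\le14\,\mi(G)$ can be found in polynomial time. Hence $g_{\EFO}(G)$ can be approximated within a constant factor in polynomial time.
\end{restatable}

The proofs for paths~\cite{Bilo,Igarashi} apply Sperner's lemma to the positions of $n-1$ knives. We work instead with a vector of utility thresholds, one for each agent. For each vector we select many connected sets, each of which just reaches the threshold of some agent. A fixed point argument finds thresholds at which a mixture of such selections gives every agent the same number of sets. The main task is to design the selection so that it covers many vertices, while the sets selected at nearby thresholds have few conflicts. A theorem on independent transversals then rounds the mixture to an allocation.

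\head{Brief Survey.}
Most existence results concern complete allocations. Bil\`o et al.~\cite{Bilo} characterized the graphs that guarantee \EFO for two agents, and proved existence on paths for at most four agents. Igarashi~\cite{Igarashi} removed the bound on the number of agents. Bei et al.~\cite{BILS} determined the best possible relaxation of \EFO for two agents on each graph. Separators appear as obstructions in the tridents of~\cite{Bilo}, the cutsets of Igarashi and Zwicker~\cite{IZ} and of Chen and Zwicker~\cite{CZ}, and the bad sets of Bousquet et al.~\cite{BCTZ}. Our upper bounds are quantitative versions of this idea. Bousquet et al.\ also found graphs without a Hamiltonian path that guarantee complete \EFO allocations for any number of agents with a common monotone valuation. Yuen and Suksompong~\cite{YS} divide a whole graphical cake and relax envy-freeness instead.

Without connectivity, donating items in order to achieve \EFX was studied in~\cite{CGH,CKMS}. On the algorithmic side, Deligkas et al.~\cite{Deligkas} analyzed the parameterized complexity of complete connected division. Ajaykrishnan and Lokshtanov~\cite{AL} proved that envy-free \ICFD is W[1]-hard for unary valuations, and gave a parameterized approximation scheme for it.

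\head{Motivation.}
An allocator often fixes the number of offices or plots to release before learning who will apply and what they prefer. At that point, only the graph is known. The guarantee is the range of $p$ that is safe to announce. Our results describe this range up to a constant factor, and show that disagreement among the agents can shrink it only by such a factor.

\section{Preliminaries}
We write $[k]=\{1,\ldots,k\}$ and $S-v=S\setminus\{v\}$. For a multiset $F$ of vertex sets, $|F|$ is the number of its members and $\|F\|=\sum_{S\in F}|S|$.

\head{Graph Theory.}
Throughout, $G=(V,E)$ is a connected graph with $m$ vertices. A set $S\subseteq V$ is \textit{connected} if it is empty or induces a connected subgraph. Let $N(S)$ be the set of vertices outside $S$ that have a neighbor in $S$. For a connected set $S$, let $\tau(S)$ be the set of vertices $v\in S$ such that $S-v$ is connected. The leaves of a spanning tree show that $|\tau(S)|\ge\min\{2,|S|\}$.

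\head{Incomplete Connected Fair Division.}
There are $n\le m$ agents. Agent $i$ has a valuation $u_i:2^V\to\mathbb{R}_{\ge0}$ with $u_i(\emptyset)=0$, which is \textit{monotone}: $u_i(S)\le u_i(S')$ whenever $S\subseteq S'$. An \textit{allocation} $\Pi=(\pi_1,\ldots,\pi_n)$ consists of pairwise disjoint, nonempty, connected sets. Its \textit{size} is $\sum_i|\pi_i|$. It is
\begin{itemize}
\item \EFO if for all $i,j$ there is $v\in\tau(\pi_j)$ with $u_i(\pi_i)\ge u_i(\pi_j-v)$;
\item \textit{strong} \EFO if for each $j$ there is a \textit{witness} $v\in\tau(\pi_j)$ with $u_i(\pi_i)\ge u_i(\pi_j-v)$ for all $i$;
\item \EFX if $u_i(\pi_i)\ge u_i(\pi_j-v)$ for all $i,j$ and all $v\in\tau(\pi_j)$.
\end{itemize}
For additive valuations, the first and third notions are those of~\cite{GZ}. The second is the connected version of a notion of Conitzer et al.~\cite{CFSV}. The problem $\varphi$-\ICFD asks for a $\varphi$ allocation of size exactly $p$. Every allocation of size $n$ satisfies all three notions.

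\subsection{Preliminary Results and Observations}
We use Kakutani's theorem~\cite{Kakutani}: a correspondence from a nonempty compact convex subset of $\mathbb{R}^k$ to itself has a fixed point if it has a closed graph and nonempty convex values. We also use the following result of Aharoni, Berger and Ziv, in the form given in~\cite[Theorem 5]{GHH}.

\begin{proposition}[\cite{ABZ,GHH}]\label{P:IT}
Let $H$ be a graph of maximum degree $D$ with integer vertex weights of total $\omega$. Suppose that its vertices are partitioned into blocks of size exactly $b$, where $b>2D$. Then $H$ has an independent set of weight at least $\omega/b$ that contains one vertex from each block.
\end{proposition}

Our first lemma shows that it suffices to allocate \textit{at least} $p$ vertices. Consider a strong \EFO allocation with fixed witnesses (resp., an \EFX allocation) $\Pi$. A \textit{remnant} is a nonempty set $\pi_j-v$, where $v$ is the witness of $\pi_j$ (resp., any vertex of $\tau(\pi_j)$). Let $\alpha_i(\Pi)$ be the largest value of a remnant to agent $i$, or $0$ if there is no remnant. The fairness condition says precisely that $u_i(\pi_i)\ge\alpha_i(\Pi)$ for all $i$. The proof rotates bundles along a cycle, as in~\cite{LMMS}, and the statement is a discrete relative of the perturbation lemma of Alkan, Demange and Gale~\cite{ADG}.

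\begin{lemma}\label{L:shrink}
Let $\Pi$ be a strong \EFO (resp., \EFX) allocation of size $q>n$. There is a strong \EFO (resp., \EFX) allocation of size $q-1$ that uses only vertices allocated in $\Pi$ and gives each agent $i$ utility at least $\alpha_i(\Pi)$. Consequently, every size from $n$ to $q$ is attained.
\end{lemma}
\begin{proof}
Since $q>n$, there is a remnant. Let $R_i$ be a remnant that agent $i$ values most, and let $\sigma(i)$ be the agent whose bundle contains it. The map $\sigma$ has a cycle, possibly of length one. Give each agent $i$ on this cycle the bundle $\pi_{\sigma(i)}$. Then choose one agent $j$ on the cycle and reduce her new bundle to $R_j$. In the case of strong \EFO, take any vertex of $\tau(R_j)$ as its witness and keep the witnesses of the other bundles.

The size has dropped by one, and each agent $i$ has utility at least $\alpha_i(\Pi)$. Every new remnant is an old remnant or a subset of $R_j$, so agent $i$ values it at most $\alpha_i(\Pi)$.
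\end{proof}

\section{Upper Bounds from Separators}\label{S:upper}
In this section, we prove the upper bounds in Theorems~\ref{th:main}--\ref{th:efx}.

\head{Construction.}
Let $X\subsetneq V$, and let $K_1,\ldots,K_k$ be the components of $G-X$. The vertices of $K_\ell$ have \textit{level} $\ell$, and those of $X$ have level $k+1$. All agents have the same additive valuation, in which a vertex of level $\ell$ is worth $(m+1)^\ell$. Hence each vertex is worth more than any set of vertices of lower levels.

\begin{lemma}\label{L:upper}
Let $n>|X|$. Under this valuation, every \EFO allocation has size at most $\mi(G,X)+n-|X|-1$, and every \EFX allocation has size at most $\vi(G,X)+n-|X|-1$.
\end{lemma}
\begin{proof}
Some bundle avoids $X$ and so lies in a component. Let $\ell$ be the least index such that $K_\ell$ contains a bundle, say $\pi_i$. Consider a bundle $\pi_j$ with at least two vertices. The \EFO condition for agent $i$ gives $v\in\tau(\pi_j)$ such that all levels in $\pi_j-v$ are at most $\ell$. Being connected, $\pi_j-v$ lies in one component $K_{\ell'}$ with $\ell'\le\ell$. If $v\notin X$, then $\pi_j\subseteq K_{\ell'}$, and so $\ell'=\ell$. Otherwise, $v$ is a neighbor of $K_{\ell'}$ in $X$.

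Different bundles give different vertices $v$. Hence $K_\ell$ and the components $K_{\ell'}$ that arise form a matchable family $\cK$. Each bundle has at most one vertex outside $\bigcup\cK$, and $\pi_i$ has none. The size is therefore at most $\|\cK\|+n-1$, which proves the first bound.

Under \EFX, the argument applies to two different vertices $v\in\tau(\pi_j)$. Hence $\pi_j$ avoids $X$, and $\cK=\{K_\ell\}$. This proves the second bound.
\end{proof}

Both integrities are attained by proper subsets $X$, since $X=\emptyset$ and $X=V$ give the same value $m$. Taking $n=|X|+1\le\vi(G,X)\le\mi(G,X)$, we obtain
\begin{equation}\label{E:upper}
g_{\EFO}(G)\le\mi(G)\qquad\text{and}\qquad g_{\EFX}(G)\le\vi(G).
\end{equation}

\section{Lower Bound for \EFX-\ICFD}
The proof has two phases. The first is the exchange of minimal envied sets due to Chaudhury et al.~\cite{CKMS}, restricted to connected sets. The second shrinks the bundles until some agent is willing to take a largest unallocated component.

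\Efx*
\begin{proof}
By~\eqref{E:upper} and Lemma~\ref{L:shrink}, it suffices to find an \EFX allocation of size at least $\vi(G)/2$. Start with any allocation of size $n$. While some agent strictly prefers a connected set of unallocated vertices to her bundle, choose a set $S$ that is inclusion-minimal among such sets, over all agents. Give $S$ to an agent who strictly prefers it, and release her old bundle. Nobody envies $S-v$ for $v\in\tau(S)$, so \EFX is preserved. One utility increases and the others do not change, so the process stops.

Let $X$ be the set allocated at the end. If $|X|\ge\vi(G)/2$, we are done. Otherwise, $G-X$ has a component $Q$ with $|Q|\ge\vi(G)/2$. We maintain an \EFX allocation $\Pi$ that avoids $Q$ and in which nobody envies $Q$. If $\alpha_i(\Pi)>u_i(Q)$ for all $i$, then a remnant exists, and we apply Lemma~\ref{L:shrink}. This preserves the invariant and decreases the size.

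Eventually, some agent $i$ has $u_i(Q)\ge\alpha_i(\Pi)$. Replace her bundle by $Q$. This inequality gives the \EFX condition for her, and no other agent envies $Q$. The new allocation is \EFX and has size at least $|Q|$.
\end{proof}

\section{Thresholds and Graphs of Bounded Degree}
We now develop the fixed point argument behind both lower bounds for \EFO, and then apply it to graphs of bounded degree.

\subsection{Balancing the Thresholds}\label{SS:thresholds}
First, we normalize the valuations. For each agent, list the subsets of $V$ by nondecreasing value, breaking ties by nondecreasing cardinality and then arbitrarily. Replace their values by $0,3,6,\ldots$ in this order. An allocation that is strong \EFO for the new valuations is strong \EFO for the original ones.

Let $M=3\cdot2^m$, which exceeds every value. For a vector of \textit{thresholds} $t\in[0,M]^n$, put
\[
h_t(S)=\max_{i\in[n]}\,(u_i(S)-t_i).
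\]
Then $h_t(\emptyset)\le0$, and
\begin{equation}\label{E:gap}
h_t(S)\le h_t(S')-3\qquad\text{whenever }S\subsetneq S'.
\end{equation}
At $t$, agent $i$ \textit{accepts} $S$ if $u_i(S)\ge t_i$. The set $S$ is \textit{heavy} if $h_t(S)\ge0$, that is, if somebody accepts it. It is \textit{light} if $h_t(S)\le1$. A set may be both heavy and light. A nonempty connected set $S$ is \textit{tight} if it is heavy and $S-v$ is light for some $v\in\tau(S)$.

\begin{observation}\label{O:fair}
If $\pi_1,\ldots,\pi_n$ are pairwise disjoint and tight at $t$, and each agent $i$ accepts $\pi_i$ at $t$, then they form a strong \EFO allocation.
\end{observation}
\begin{proof}
Choose $v_j\in\tau(\pi_j)$ with $\pi_j-v_j$ light. Then $u_i(\pi_j-v_j)\le t_i+1\le u_i(\pi_i)+1$ for all $i$. Since values are multiples of $3$, we get $u_i(\pi_j-v_j)\le u_i(\pi_i)$.
\end{proof}

Let $L\subseteq H$ be connected sets, where $L$ is light and $H$ is nonempty and heavy. To \textit{grow $L$ inside $H$} is to add vertices of $H$ one at a time, keeping the set connected, and to stop as soon as the set is nonempty and heavy. Possibly no vertex is added. The result is always tight.

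A \textit{selection} $F$ assigns to each $t\in[0,M]^n$ a multiset $F(t)$ of at most $2m$ sets that are tight at $t$. We call these sets \textit{pieces}. No continuity is assumed. The next lemma adapts the usual excess demand argument for market equilibria.

\begin{lemma}\label{L:balance}
Let $F$ be a selection and $d$ a positive integer. There is $t^*\in[0,M]^n$ such that every neighborhood of $t^*$ in $[0,M]^n$ contains points $t^1,\ldots,t^r$, where $r\ge1$ and repetitions are allowed, with the following properties. All members of the multiset union $\cF=F(t^1)\uplus\cdots\uplus F(t^r)$ are tight at $t^*$, and one of the following holds.
\begin{enumerate}
\item[(a)] We have $h_{t^*}(V)\ge3$ and $\|\cF\|=|\cF|\le dnr$.
\item[(b)] There is a partition of $\cF$ into $\cF_1,\ldots,\cF_n$, each with exactly $dr$ members, such that agent $i$ accepts every member of $\cF_i$ at $t^*$.
\end{enumerate}
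\end{lemma}
\begin{proof}
A \textit{claim} at $t$ consists of a value that $F$ takes in every neighborhood of $t$, together with an assignment of each of its pieces to an agent who accepts it at $t$. Tightness is a closed condition on $t$, so these pieces are tight at $t$. The value $F(t)$ gives at least one claim. The \textit{vector} of a claim records how many pieces each agent receives. Let $D(t)\subseteq[0,2m]^n$ be the convex hull of the vectors of the claims at $t$.

The map $F$ takes finitely many values, and non-acceptance is an open condition. Hence every claim at a point sufficiently near $t$ is also a claim at $t$. It follows that $D$ has a closed graph. Let $\operatorname{proj}$ be the coordinatewise projection onto $[0,M]^n$. By Kakutani's theorem, the correspondence
\[
(t,c)\longmapsto\{\operatorname{proj}(t+c-d\mathbf{1})\}\times D(t)
\]
on $[0,M]^n\times[0,2m]^n$ has a fixed point $(t^*,c^*)$. If $c_i^*>d$, then $t_i^*=M$. Agent $i$ then accepts nothing, so $c_i^*=0$, a contradiction. Thus $c^*\le d\mathbf{1}$. If $c_i^*<d$, then $t_i^*=0$.

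Suppose that some coordinate of $t^*$ is zero. Then $h_{t^*}(S)\ge3$ for every nonempty $S$, so all tight sets are singletons. In this case, take a convex combination of claims at $t^*$ whose vector is at most $d\mathbf{1}$. Otherwise, take one whose vector equals $d\mathbf{1}$. In either case, the coefficients need only satisfy a feasible linear system with integer data. We may thus choose them rational, with a common denominator $r$. Repeating claims accordingly gives a list of $r$ claims, and each of their multisets is a value of $F$ in the given neighborhood. The two cases give (a) and (b), respectively.
\end{proof}

\subsection{Graphs of Bounded Degree}
\noindent\textbf{Construction.}
Fix a spanning tree of maximum degree at most $\Delta$. Each subtree with $k\ge2$ vertices has an edge whose removal leaves two parts of size at least $(k-1)/\Delta$: take the edge from a centroid to a largest component left by deleting the centroid. Starting from $V$, split in this way until only singletons remain. Call the resulting sets \textit{clusters}, and call the two parts of a cluster its \textit{children}.

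The \textit{$\theta$-frontier} at $t$ is the partition obtained from $\{V\}$ by repeatedly replacing a cluster with its two children whenever both have $h_t>\theta$. If $V$ is not heavy, put $F(t)=\emptyset$. Otherwise, every cluster $C$ in the $1$-frontier is heavy, and we select one piece in it. If $C$ is a singleton, the piece is $C$. If not, $C$ has a light child, and we grow that child inside $C$. The piece has at least $(|C|-1)/\Delta$ vertices. Therefore,
\begin{equation}\label{E:degree}
\|F(t)\|\ge(m-|F(t)|)/\Delta\qquad\text{whenever $V$ is heavy at $t$.}
\end{equation}

\begin{lemma}\label{L:slots}
Let $\|t-t^*\|_\infty<1/4$. Then the pieces of $F(t)$ lie in pairwise different clusters of the $\frac12$-frontier at $t^*$.
\end{lemma}
\begin{proof}
Call the clusters of that frontier \textit{slots}. Every replacement made for the $1$-frontier at $t$ is also made when the slots are formed. Hence a cluster $C$ of the $1$-frontier either is a slot or has two children with $h_{t^*}>1/2$. In the latter case, the chosen light child $L$ is already heavy at $t$, so the piece is $L$ itself. As $h_{t^*}(L)<5/4$, no proper subset of $L$ is heavy at $t^*$, by~\eqref{E:gap}. Thus $L$ is a slot. In both cases, the piece lies in a slot contained in $C$.
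\end{proof}

\Degree*
\begin{proof}
We may assume that $p>n$. Apply Lemma~\ref{L:balance} with $d=1$ and the neighborhood $\|t-t^*\|_\infty<1/4$. Suppose that $V$ is not heavy at some $t^k$. Then $h_t(V)<1/2$ throughout the neighborhood, which excludes (a). Each $F(t)$ there has at most one piece and $F(t^k)$ is empty, so $|\cF|<r$, which excludes (b). Hence~\eqref{E:degree} applies at every $t^k$. Since $|\cF|\le nr$, we obtain
\[
\|\cF\|\ge r(m-n)/\Delta\ge rp>rn.
\]
So (b) holds. Form a bipartite multigraph between agents and slots, in which each member of $\cF_i$ joins agent $i$ to the slot containing it. Every agent has degree $r$. By Lemma~\ref{L:slots}, every slot has degree at most $r$. By K\H{o}nig's edge coloring theorem, the edges split into $r$ matchings, each of which covers all agents. The pieces of one matching have total size at least $p$. Observation~\ref{O:fair} and Lemma~\ref{L:shrink} give the required allocation.

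For the upper bound, take a path $y_1\cdots y_k$. Join a new vertex $x_j$ to each $y_j$, and attach $\Delta-1$ pendant paths of $k$ vertices each to $x_j$. This tree has $m=(\Delta-1)k^2+2k$ vertices. For $X=\{x_1,\ldots,x_k\}$, every component of $G-X$ has $k$ vertices. By~\eqref{E:upper}, the guarantee is at most $k+(k+1)k$.
\end{proof}

\section{Lower Bound for \EFO-\ICFD on General Graphs}\label{S:general}
Fix $n<p\le m$, put $\lambda=p/n$, and keep the notation of Section~\ref{SS:thresholds}. We first outline the selection. We split a depth-first search tree into paths, distribute its light subtrees among their neighbors subject to capacities, and cut each path into intervals. The subtrees for which there is no room are cut off by vertices that have reached a capacity, and these vertices form the set $X$. The distribution is fractional and depends continuously on $t$. This is what limits the conflicts between pieces selected at nearby thresholds.

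\subsection{The Selection}\label{SS:selection}
\noindent\textbf{Branches.}
Fix a depth-first search tree $T$ of $G$, so that every edge of $G$ joins a vertex to one of its ancestors. Let $T_c$ be the vertex set of the subtree rooted at $c$. Order the children of each vertex by nonincreasing subtree size. A \textit{branch} is a set $K=T_c$, where $c$ is the root or is not a first child. Its \textit{spine} $P(K)$ is the path that follows first children from $c$ down to a leaf. This is the usual heavy path decomposition~\cite{ST}. The spines partition $V$, any two branches are nested or disjoint, and the following hold.
\begin{enumerate}
\item[(B1)] Every vertex of $N(K)$ is a proper ancestor of all vertices of $K$. Hence a branch that meets $N(K)$ properly contains $K$.
\item[(B2)] A branch that meets $P(K)$ contains $K$.
\end{enumerate}

The \textit{sub-branches} of $K$ are the maximal branches properly contained in $K$. Each of them hangs from a vertex of $P(K)$. Build $K$ from the empty set by going up its spine: at each vertex $x$, first add $x$, and then add the sub-branches hanging from $x$ one at a time. The resulting increasing sequence of connected sets is the \textit{chain} of $K$. For a sub-branch $Q$, let $Z(Q)$ be the set of the chain just before $Q$ is added. It contains the subtree of the first child of the vertex from which $Q$ hangs, so $|Z(Q)|\ge|Q|$.

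\head{Atoms and Active Branches.}
Write $\langle z\rangle=\min\{1,\max\{0,z\}\}$. Define $e_t(V)=1$ and
\[
e_t(Q)=\min\{e_t(K),\langle h_t(Z(Q))\rangle\}\qquad\text{for each sub-branch $Q$ of a branch $K$.}
\]
For every branch $K$, put $a_t(K)=\min\{e_t(K),\langle1-h_t(K)\rangle\}$. At $t$, the branch $K$ is
\begin{itemize}
\item an \textit{atom} if $a_t(K)>0$, that is, if $e_t(K)>0$ and $h_t(K)<1$;
\item a \textit{full atom} if $a_t(K)=1$, that is, if $e_t(K)=1$ and $h_t(K)\le0$;
\item \textit{active} if $e_t(K)=1$ and $h_t(K)>0$.
\end{itemize}
An active branch may be an atom, but not a full one.

\begin{observation}\label{O:exposed}
If $Q\subsetneq K$ are branches and $e_t(Q)>0$, then $h_t(K)>3$. In particular, the atoms at $t$ are pairwise disjoint.
\end{observation}
\begin{proof}
The sub-branch $Q'$ of $K$ that contains $Q$ has $e_t(Q')\ge e_t(Q)>0$. Thus $h_t(Z(Q'))>0$, and we apply~\eqref{E:gap} to $Z(Q')\subsetneq K$.
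\end{proof}

\head{Distributing the Atoms.}
The \textit{class} $s(K)$ of a branch $K$ is the least of the numbers $\lambda,2\lambda,4\lambda,\ldots$ that is at least $|K|$. For each vertex $x$ and class $s$, create a \textit{bin} $(x,s)$ of capacity $2s$. Give each branch $K$ a supply of $a_t(K)|K|$. Go through the pairs $(K,x)$ with $x\in N(K)$ in a fixed order that does not depend on $t$. At the pair $(K,x)$, move as much of the remaining supply of $K$ as fits into the bin $(x,s(K))$. Denote the amount moved by $f_t(K,x)|K|$.

Each $f_t(K,x)$ is continuous in $t$, because each step takes a minimum and subtracts it. Also, $\sum_xf_t(K,x)\le a_t(K)\le1$. We say that $K$ is \textit{attached} to $x$ if $f_t(K,x)\ge2/3$, and \textit{settled} at $x$ if $f_t(K,x)=1$. An attached branch is an atom with $e_t\ge2/3$, and it is attached to only one vertex. A settled branch is a full atom.

For a possibly empty subpath $I$ of a spine and $\theta\in[2/3,1]$, let $B_t(I,\theta)$ be the union of $I$ and all branches $Q$ with $f_t(Q,x)\ge\theta$ for some $x\in I$. This set is connected. Put $B_t^-(I)=B_t(I,1)$ and $B_t^+(I)=B_t(I,2/3)$. In the manner of the Lov\'asz extension~\cite{Lovasz}, define
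\[
\psi_t(I)=3\int_{2/3}^1h_t(B_t(I,\theta))\,d\theta .
\]
At any given $t$, the integrand is continuous in $t$ for all but finitely many $\theta$. Since it is bounded, $\psi_t(I)$ is continuous in $t$. Moreover, $h_t(B_t^-(I))\le\psi_t(I)\le h_t(B_t^+(I))$. By (B1) and (B2), an atom attached to a vertex of $P(K)$ lies in $K\setminus P(K)$. Hence~\eqref{E:gap} gives
\begin{equation}\label{E:psi}
\psi_t(I)\le\psi_t(I')-3\qquad\text{for subpaths $I\subsetneq I'$ of a spine.}
\end{equation}

\head{The Pieces.}
Let $K$ be active. Repeatedly remove from the top of $P(K)$ the shortest nonempty subpath $I$ with $\psi_t(I)\ge0$, for as long as there is one. Call the removed subpaths \textit{segments}, and let $J$ be the remaining bottom part, which may be empty. Then $\psi_t(J)\le0$, and $\psi_t(I-x)\le0$ for each segment $I$ with lowest vertex $x$.

We select the following pieces. Each has \textit{owner} $K$ and a \textit{window}, which is a nonempty subpath of $P(K)$.
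\begin{enumerate}
\item \textit{One piece for each segment.} Let $I$ be a segment with lowest vertex $x$. Let $L$ be a largest set among $B_t^-(I-x)$ and the atoms settled at $x$. All of these are light. Grow $L$ inside the heavy set $B_t^+(I)$. The window is $I$.

\item \textit{One base piece.} Let $H$ be the first nonempty heavy set in the chain of $K$. Call a sub-branch $Q$ of $K$ \textit{hidden} if $h_t(Z(Q))<1$, or equivalently, if $e_t(Q)<1$. Let $Z=Z(Q)$ for the last hidden sub-branch $Q$ in the chain, or $Z=\emptyset$ if there is none. Then $Z$ is light, and $Z\subseteq H$ because no proper subset of $Z$ is heavy. Let $L$ be the larger of the light sets $Z$ and $B_t^-(J)$, and grow $L$ inside $H\cup B_t^-(J)$. This union is connected, since $H$ contains the lowest vertex of the spine, and so does $J$ unless it is empty. The window is $J\cup(H\cap P(K))$.
\end{enumerate}
We call the sub-branches of $K$ that are contained in $H$ \textit{buried}. A buried sub-branch $Q$ has $h_t(Z(Q))<0$, so $e_t=0$ on every branch contained in $Q$.

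In both cases, the set inside which we grow is the disjoint union of the window and some branches adjacent to it. These branches are attached atoms or, for a base piece, buried sub-branches. Each of them is contained in $L$ or disjoint from it. We always grow by first completing the window, and then adding the remaining branches one after another, finishing each before entering the next.

Let $F(t)$ be the multiset of the pieces of all active branches. There are at most $m$ segments and at most $m$ branches, so $F$ is a selection. Each piece lies in its owner, and each vertex lies in at most two windows.

\begin{observation}\label{O:pieces}
The following hold at every $t$.
\begin{enumerate}
\item Every window $W$ has an endpoint $y$ with $\psi_t(W-y)\le0$.
\item A piece meets at most one atom $Q$ that is attached to its window and has $h_t(Q)>-1$.
\item An active branch $K$ with $h_t(K)<3$ owns at most two pieces.
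\end{enumerate}
\end{observation}
\begin{proof}
(1) This is clear if $W$ is a segment or $W=J$. Otherwise $W=H\cap P(K)$, and we let $y$ be its top vertex. The set $H'$ of the chain just before $y$ is added has $h_t(H')\le0$. It contains $W-y$ and all sub-branches hanging from $W-y$, which are therefore buried. By (B1), an atom attached to $W-y$ would lie in one of them, which is impossible. Hence $\psi_t(W-y)=h_t(W-y)\le0$.

(2) Let $S$ be the piece. Let $S^\circ$ be the set before the last step of its growth, or $S$ itself if no vertex was added. Then $S^\circ$ is light. At most one of the attached atoms that meet $S$ is not contained in $S^\circ$, and if there is one, then $S^\circ$ contains the window. So if $S$ met two atoms as in the statement, $S^\circ$ would properly contain one of them. By~\eqref{E:gap}, this gives $h_t(S^\circ)>2$, a contradiction.

(3) No proper subset of $K$ is heavy, so every piece owned by $K$ equals $K$. Pieces of different segments are disjoint, so there is at most one segment.
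\end{proof}

\subsection{Conflicts Between Nearby Selections}
Call $t$ and $t'$ \textit{close} if $|h_t-h_{t'}|$, $|f_t-f_{t'}|$ and $|\psi_t-\psi_{t'}|$ are less than $1/4$ on all arguments. Then also $|e_t-e_{t'}|<1/4$. By continuity, every point has a neighborhood in which any two points are close.

\begin{lemma}\label{L:conflicts}
If $t$ and $t'$ are close, possibly equal, then each piece of $F(t)$ meets at most five pieces of $F(t')$.
\end{lemma}
\begin{proof}
Let $S\in F(t)$ have owner $K$ and window $W$, and let $S'\in F(t')$ have owner $K'$ and window $W'$. Suppose that $v\in S\cap S'$. We first show that one of the following holds:
\begin{enumerate}
\item[(i)] $W\cap W'\ne\emptyset$;
\item[(ii)] $K'$ meets $S$ and is attached at $t$ to a vertex of $W$;
\item[(iii)] $K$ meets $S'$ and is attached at $t'$ to a vertex of $W'$.
\end{enumerate}
Put $R=K$ if $v\in W$. Otherwise, let $R$ be the attached atom or buried sub-branch through which $v$ belongs to $S$. Define $R'$ from $S'$ in the same way. Both branches contain $v$. The assertion is symmetric, so we may assume that $R\subseteq R'$.

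\smallskip\noindent\textbf{Case 1:} $v\in W'$. Then $R=K'$ by (B2). As $e_{t'}(R)=1$, the branch $R$ is not buried at $t$. If $v\in W$, we have (i), and otherwise we have (ii).

\smallskip\noindent\textbf{Case 2:} $R'$ is attached at $t'$ to some $x'\in W'$. Then $h_t(R')<3$. By Observation~\ref{O:exposed}, $e_t=0$ on all branches properly contained in $R'$. If $v\in W$, this forces $K=R'$, which is (iii).

If $R$ is attached at $t$ to some $x\in W$, it likewise forces $R=R'$. Now $f_t(R,x)\ge2/3$ and $f_t(R,x')>2/3-1/4>1/3$. Thus $x=x'$, which gives (i).

If $R$ is buried, then $R\ne R'$, because $e_t(R)=0$ and $e_{t'}(R')\ge2/3$. Since $R$ is a sub-branch of $K$, it follows that $K\subseteq R'$. As $e_t(K)=1$, we get $K=R'$, which is (iii).

\smallskip\noindent\textbf{Case 3:} $R'$ is buried at $t'$. Then $e_t<1/4$ on all branches contained in $R'$. Hence $R$ is buried at $t$, and $K\not\subseteq R'$. It follows that $R=R'$ and $K=K'$. Both pieces are base pieces, so both windows contain the lowest vertex of $P(K)$. This gives (i).

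\smallskip
We now fix $S$ and count the pieces $S'$. If (i) holds, then $K'=K$. At most two segments at $t'$ contain an endpoint of $W$. Any other segment $I$ that meets $W$ is a proper subset of $W-y$, where $y$ is as in Observation~\ref{O:pieces}(1). Then $\psi_t(I)\le-3$ by~\eqref{E:psi}, contradicting $\psi_{t'}(I)\ge0$. Counting the base piece, at most three pieces satisfy (i).

If (ii) holds, then $-1/4<h_t(K')<1$. By Observation~\ref{O:pieces}(2), there is at most one such $K'$. By Observation~\ref{O:pieces}(3), it owns at most two pieces at $t'$. At most two pieces satisfy (iii), since $K$ is attached to at most one vertex at $t'$. Finally, if (iii) holds for some piece, then $h_t(K)<3$. In that case no atom at $t$ is properly contained in $K$, so (ii) holds for no piece. The total is at most $3+2$.
\end{proof}

\subsection{From a Small Selection to a Separator}
\begin{lemma}\label{L:separator}
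Suppose that $h_t(V)>0$, and let $w=9\|F(t)\|+4\lambda|F(t)|$. Then there is a set $X$ with $|X|\le w/\lambda$ and $\mi(G,X)\le4w$.
\end{lemma}
\begin{proof}
Call a full atom \textit{loose} if it is not settled, and let $U$ be the set of vertices outside the loose atoms. We first prove that $|U|\le w$.

The branch $V$ is active, and each sub-branch of an active branch is hidden, active, or a full atom. Hence $U$ is covered by the spines of the active branches, their hidden sub-branches, and the settled atoms. If $Q$ is settled at a vertex of $P(K)$, then $Q\subsetneq K$. So $e_t(K)=1$, and $K$ is active by Observation~\ref{O:exposed}. Therefore, $U$ is covered by the following sets, taken over all active branches: the sets $B_t^-(I)$ for the segments $I$, the set $B_t^-(J)$, and the hidden sub-branches.

Let $S$ be the base piece of an active branch. If there are hidden sub-branches and $Q$ is the last one, then all of them lie in $Z\cup Q$, which has at most $2|Z|$ vertices. So the hidden sub-branches and $B_t^-(J)$ together have at most $3|S|$ vertices.

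Let $S$ be the piece of a segment $I$ with lowest vertex $x$. Then $|B_t^-(I-x)|\le|S|$. Let $s$ be the largest class of an atom settled at $x$, or $s=\lambda$ if there is none. By the choice of $S$, we have $s\le\max\{\lambda,2|S|\}$. By the capacities, $x$ and the atoms settled at it have at most $1+2(\lambda+2\lambda+\cdots+s)\le4s$ vertices. Thus $|B_t^-(I)|\le9|S|+4\lambda$. Summing over all pieces gives $|U|\le w$.

Next, call a bin \textit{saturated} if it is filled to capacity. Let $X$ be the set of vertices that have a saturated bin, and let $Y$ be the sum of $s$ over all saturated bins $(x,s)$. A loose atom is \textit{split} if some of its supply was moved, and \textit{blocked} otherwise.

The first positive move of a split atom $Q$ does not exhaust its supply, since $Q$ is not settled. That move therefore saturates a bin of class $s(Q)\ge|Q|$. Each bin becomes saturated only once, so the split atoms have total size at most $Y$. The saturated bins hold $2Y$ in total. This amount comes from split atoms and from atoms that are not loose, and the latter are disjoint subsets of $U$. Hence $2Y\le Y+|U|$. It follows that $Y\le w$ and $|X|\le Y/\lambda\le w/\lambda$.

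Finally, let $Q$ be blocked. Then $(x,s(Q))$ is saturated for every $x\in N(Q)$, so $N(Q)\subseteq X$. Every vertex of $X$ belongs to $N(Q')$ for some atom $Q'$. By (B1) and the disjointness of atoms, it lies in no atom. Thus $Q$ is a component of $G-X$. Blocked atoms that are assigned distinct neighbors correspond to distinct saturated bins, so their total size is at most $Y$. A single blocked atom also has size at most $Y$, since it differs from $V$ and so has a neighbor. Hence blocked atoms contribute at most $2Y$ to a matchable family. At most $|U|+Y$ vertices lie outside the blocked atoms, and they include $X$. Therefore, $\mi(G,X)\le|U|+3Y\le4w$.
\end{proof}

We can now prove the main theorem.

\Main*
\begin{proof}
The upper bound is~\eqref{E:upper}, and the lower bound follows from the second assertion. So suppose that there is no \EFO allocation of size $p$. Then $p>n$. By Lemma~\ref{L:shrink}, every strong \EFO allocation has size less than $p$. This remains true after the valuations are normalized.

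Apply Lemma~\ref{L:balance} to the selection of Section~\ref{SS:selection}, with $d=10$ and a neighborhood in which any two points are close. Suppose that $h_{t^k}(V)\le0$ for some $k$. Then $h_t(V)<1/4$ throughout the neighborhood, which excludes (a). By Observations~\ref{O:exposed} and~\ref{O:pieces}(3), only $V$ can be active there, and it owns at most two pieces. So $|\cF|\le2r$, which excludes (b). Hence $h_{t^k}(V)>0$ for all $k$.

We claim that $\|\cF\|<10pr$. In case (a), this follows from $n<p$. In case (b), form the graph whose vertices are the members of $\cF$, with an edge between any two that intersect. Weight each member by its size. By Lemma~\ref{L:conflicts}, each member meets at most $5r$ members, including itself. The maximum degree is thus less than $5r$, while each block $\cF_i$ has size $10r$. Proposition~\ref{P:IT} gives pairwise disjoint pieces $\pi_i\in\cF_i$ of total size at least $\|\cF\|/(10r)$. By Observation~\ref{O:fair}, applied at $t^*$, they form a strong \EFO allocation. Its size is less than $p$, which proves the claim.

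In both cases, $|\cF|\le10nr$. By averaging, some $t^k$ satisfies
\[
9\|F(t^k)\|+4\lambda|F(t^k)|<90p+40\lambda n=130p.
\]
Lemma~\ref{L:separator} now gives a set $X$ with $|X|<130n$ and $\mi(G,X)<520p$.
\end{proof}

\section{Approximating the Matching Integrity}
We use the branches and spines of Section~\ref{SS:selection}, which do not depend on the valuations.

\head{Construction.}
In this section, $s(K)$ is the least of $1,2,4,\ldots$ that is at least $|K|$. Build a network with a source, a node for each branch, and a node $(x,s)$ for each vertex $x$ and each value $s=s(K)$. The sink is the branch $V$. There are three kinds of arcs:
\begin{itemize}
\item a \textit{source arc} of capacity $|P(K)|$ from the source to each branch $K$;
\item an arc of infinite capacity from $K$ to $(x,s(K))$, for each $x\in N(K)$;
\item a \textit{bin arc} of capacity $s$ from $(x,s)$ to the branch whose spine contains $x$.
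\end{itemize}
Let $\mu$ be the capacity of a minimum cut.

\begin{lemma}\label{L:cut1}
From a minimum cut, one can compute in polynomial time a set $X$ with $\mi(G,X)\le2\mu$.
\end{lemma}
\begin{proof}
Let $\cK$ consist of the maximal branches on the source side, and put $X=\bigcup_{K\in\cK}N(K)$. Let $K\in\cK$ and $x\in N(K)$. By (B1), every branch containing $x$ is on the sink side. Hence the members of $\cK$ are components of $G-X$, and the bin arc leaving $(x,s(K))$ is cut.

Let $Y$ be the total capacity of the cut bin arcs. Members of $\cK$ that are assigned distinct neighbors have total size at most $Y$, and any single member has size at most $Y$. Every vertex outside $\bigcup\cK$ is on the spine of a branch on the sink side, so there are at most $\mu-Y$ such vertices. Thus $\mi(G,X)\le(\mu-Y)+2Y\le2\mu$.
\end{proof}

\begin{lemma}\label{L:cut2}
$\mu\le7\,\mi(G)$.
\end{lemma}
\begin{proof}
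Let $X$ attain $\mi(G)$. If $X=\emptyset$, then $\mu\le m=\mi(G)$. So assume that $X\ne\emptyset$. The components of $G-X$ that contain the parent of a vertex of $X$ form a matchable family. Together with $X$, they have at most $\mi(G)$ vertices.

Every other component is closed under taking children. Since $G$ has no edges between disjoint rooted subtrees of $T$, such a component is a set $T_c$, and the parent of $c$ is in $X$. Those for which $c$ is a first child have distinct parents, so their total size is at most $\mi(G)$. The remaining components are branches. Process them by nonincreasing size, assigning each to an unused neighbor if there is one. The assigned ones have total size at most $\mi(G)$. Let $\cK$ consist of the unassigned ones.

Put on the source side all branches contained in members of $\cK$, and all nodes $(x,s)$ to which they have an arc. By (B2), the cut source arcs have total capacity $|V\setminus\bigcup\cK|\le3\,\mi(G)$. Consider a cut bin arc leaving $(x,s(Q))$, where $Q\subseteq K\in\cK$ and $x\in N(Q)$. Then $x\notin K$, so $x\in N(K)$. Since $K$ is unassigned, $x$ was used by a component $C_x$ with $|C_x|\ge|K|$, and hence $s(Q)<2|C_x|$. The cut bin arcs at $x$ thus have total capacity less than $4|C_x|$. Summing over $x$ gives at most $4\,\mi(G)$.
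\end{proof}

Lemmas~\ref{L:cut1} and~\ref{L:cut2}, together with Theorem~\ref{th:main} and the trivial bound $g_{\EFO}(G)\ge1$, give the following.

\Approx*

\section{Conclusion}
For monotone valuations on a connected graph, the number of items that can always be allocated fairly is determined up to a constant factor by matching integrity for \EFO, and by vertex integrity for \EFX. We have not tried to optimize the constant in Theorem~\ref{th:main}.

Three questions remain. First, can an \EFO allocation of size $\Omega(\mi(G))$ be found in polynomial time? Our proof does not give this even for trees of bounded degree. Second, for a given number $n$ of agents, Lemma~\ref{L:upper} uses separators with fewer than $n$ vertices, whereas Theorem~\ref{th:main} produces separators with fewer than $130n$ vertices. It would be interesting to close this gap. Third, the best fraction for maximum degree $\Delta$ lies between $1/(\Delta+1)$ and $1/(\Delta-1)$. The upper value is correct for $\Delta=2$ by Igarashi's theorem, and we do not know whether it is correct for all $\Delta$.

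\end{document}
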